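# Sharp Limits for Verified Uncertainty Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting a model to $B$ distinct outputs makes its calibration error measurable. Kumar, Liang and Ma stated that $\widetilde O(\sqrt B/\epsilon^2)$ samples measure an error of size $\epsilon$ to constant relative accuracy when the bins are well-balanced, and asked for a better estimator or a minimax lower bound. We give both, and find that the stated bound is unattainable when $B$ is large. For 2-well-balanced bins, the optimal exponent of $B$ jumps from $\frac12$ to $\frac23,\frac34,\frac45,\dots$ as the permitted relative error falls below $\frac35,\frac9{41},\frac{27}{365},\dots$. Under the exact hypotheses of their theorem, with $\epsilon$ small and fixed, the sample complexity is $(0.867\ldots+o(1))\,B/\ln B$. For arbitrary bins it is $\Theta(B/(\epsilon^2\ln B))$, and the minimax error in the squared calibration error of a nearly calibrated model, given $n\ge B$ samples, is $(\frac{\pi}{32}+o(1))\frac{B}{n\ln B}$. All of these bounds are attained by adding count-dependent corrections to the debiased estimator.

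## 1 Introduction

Suppose a hospital buys a model that assigns each patient one of $B$ risk levels. Before using it, the hospital wants to know how far these levels are from the true risks of its own patients. How many records must it label?

Kumar, Liang and Ma [1] studied this question for the squared calibration error $\mathcal E^2$. Their Theorem 5.4 states that if every output has probability at least $1/(2B)$, then a debiased estimator [2, 3] finds $\mathcal E^2$ to within 50% from $\widetilde O(\sqrt B/\mathcal E^2)$ samples. They add that any other constant accuracy can be had at the same rate, and that balanced bins are essential. They leave optimality open.

*We show that no estimator achieves this rate in general.* The proof in [1] uses a lemma (Lemma F.1) that needs more than $B$ samples, a condition the theorem omits. The omission cannot be repaired. Even if all bin masses are within a factor 2 of $1/B$, the sample complexity for 50% accuracy grows like $B^{2/3}$. The exponent is a step function of the accuracy, and we locate every step (Theorem 3.1).

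*We give an estimator that matches each step* (Theorem 4.2). It keeps the debiased estimate within each bin and changes the weight that the bin receives.

*Under weaker assumptions we find exact leading constants* (Theorems 5.1 and 5.2). In particular, for arbitrary bins no method saves more than a factor of order $\ln B$ over the plugin estimator. This proves that balance is essential. It matters for equal-width bins [4], and for bins that were balanced on one population and are audited on another.

The table gives the answers for 50% accuracy when $\mathcal E\ge\epsilon$, with $\epsilon$ small and fixed and $B\to\infty$.

| Assumption on the bin masses $p_j$ | Samples necessary and sufficient |
|---|---|
| $\frac1{2B}\le p_j\le\frac2B$ | $\Theta(B^{2/3}/\epsilon^{4/3})$ |
| $p_j\ge\frac1{2B}$, as in Theorem 5.4 of [1] | $\big(\frac12\ln^2(2+\sqrt3)+o(1)\big)B/\ln B$ |
| None | $\Theta\big(B/(\epsilon^2\ln B)\big)$ |

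The first two rows concern the regime $B\epsilon^4\gg1$. When $B\epsilon^4\le1$, the rate $\sqrt B/\epsilon^2$ of [1] is correct and optimal. The last row holds for all small $\epsilon$.

## 2 Setup and background

### 2.1 Binned models

A binned model $f$ takes $B$ known, distinct values $s_1,\dots,s_B\in[0,1]$ and predicts a label $Y\in\{0,1\}$. The unknown law $P$ of $(f(X),Y)$ is described by
$$p_j=\mathbb P(f(X)=s_j),\qquad y_j=\mathbb E[Y\mid f(X)=s_j].$$
With $e_j=y_j-s_j$, the squared calibration error is $\mathcal E^2=\sum_jp_je_j^2$.

**Definition 2.1 (Balance).** The class $\mathcal W_\alpha$ contains the laws with $\frac1{\alpha B}\le p_j\le\frac\alpha B$ for all $j$, called *$\alpha$-well-balanced* in [1]. The class $\mathcal F_\alpha$ requires only the floor $p_j\ge\frac1{\alpha B}$. The class $\mathcal A$ contains all laws.

**Definition 2.2 (Sample complexity).** Given $B$, $\epsilon>0$ and $r\in(0,1)$, let $n^*(\mathcal C)$ be the least $n$ with the following property. For every choice of outputs, some possibly randomized estimator $\hat{\mathcal E}^2$ based on $n$ independent samples satisfies
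$$\mathbb P\big(|\hat{\mathcal E}^2-\mathcal E^2|\le r\mathcal E^2\big)\ge\tfrac23\qquad\text{for all }P\in\mathcal C\text{ with }\mathcal E\ge\epsilon .$$

Theorem 5.4 of [1] would imply $n^*(\mathcal W_2)\le n^*(\mathcal F_2)=\widetilde O(\sqrt B/\epsilon^2)$ at $r=\frac12$.

### 2.2 Poisson sampling

A *Poisson sample of mean $m$* has $\mathrm{Poi}(m)$ points. Its bins are independent, and bin $j$ has $N_j\sim\mathrm{Poi}(\lambda_j)$ points. We call $\lambda_j=mp_j$ the *rate* of the bin.

As $m\to\infty$, the sample has $(1+o(1))m$ points with probability $1-o(1)$. By discarding points we can therefore pass between fixed and Poisson sample sizes, losing a factor $1+o(1)$ in size and $o(1)$ in probability.

## 3 Are $\sqrt B$ samples enough?

Let $T_d$ be the Chebyshev polynomial of degree $d$. For $\alpha>1$ put
$$r_d(\alpha)=1\Big/T_d\Big(\frac{\alpha^2+1}{\alpha^2-1}\Big),\qquad Q_{d,\alpha}(x)=r_d(\alpha)\,T_d\Big(\frac{\alpha^2+1-2\alpha x}{\alpha^2-1}\Big).$$
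Then $Q_{d,\alpha}(0)=1$, and $Q_{d,\alpha}$ oscillates between $\pm r_d(\alpha)$ on $[1/\alpha,\alpha]$. The numbers $r_d(\alpha)$ decrease from $r_0=1$ to $0$. For $\alpha=2$ they are $2/(3^d+3^{-d})$, that is, $1,\frac35,\frac9{41},\frac{27}{365},\dots$.

**Theorem 3.1 (Well-balanced lower bound).** Fix $\alpha>1$, an integer $d\ge1$ and $0<r<r_{d-1}(\alpha)$. There are $c,\epsilon_0>0$ such that for all $B$ and all $\epsilon\le\epsilon_0$,
$$n^*(\mathcal W_\alpha)\ge c\left(\frac{\sqrt B}{\epsilon^2}+\Big(\frac{B^d}{\epsilon^4}\Big)^{\frac1{d+1}}\right).$$

Since $\frac12<\frac35$, the case $\alpha=d=2$ contradicts Theorem 5.4 of [1] for fixed small $\epsilon$ and large $B$.

The idea is that pairs of points in a common bin estimate $\sum_jp_j^2e_j^2$, whereas the target is $\sum_jp_je_j^2$. On $\mathcal W_2$ the first quantity determines the second only within a factor of 4, which corresponds to $r=\frac35$. Better accuracy requires triples, and triples first appear at about $B^{2/3}$ samples. The proof, in Appendix A, builds two priors that agree on the bin masses and differ in which masses carry the miscalibration.

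## 4 The reweighted debiased estimator

### 4.1 Algorithm

The estimator takes a Poisson sample of mean $m$. It is specified by an entire function $h$, real on the real line, with $h(0)=0$ and $h'(0)=1$.

**Step 1 (Debiasing).** In each bin with $N_j\ge2$, let $\hat y_j$ be the average label and compute
$$\hat D_j=(s_j-\hat y_j)^2-\frac{\hat y_j(1-\hat y_j)}{N_j-1}.$$

**Step 2 (Corrections).** Define $w_N$ by $e^\lambda h(\lambda)=\sum_{N\ge0}w_N\lambda^N/N!$. Thus $w_0=0$, $w_1=1$ and $\mathbb E[w_{N_j}]=h(\lambda_j)$.

**Step 3 (Reweighting).** Output
$$\hat{\mathcal E}^2_h=\frac1m\sum_{j:N_j\ge2}(N_j-w_{N_j})\hat D_j .$$

For arbitrary bins we use a *centered* variant. Put $\hat V_j=N_j\hat y_j(1-\hat y_j)/(N_j-1)$ if $N_j\ge2$. If $N_j=1$, put $\hat D_j=(s_j-\hat y_j)^2$ and $\hat V_j=0$. The variant is
$$\tilde{\mathcal E}^2_h=\frac1m\sum_{j:N_j\ge1}\Big(N_j\hat D_j+w_{N_j}\big(\hat V_j-\tfrac18\big)\Big).$$

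### 4.2 Analysis

The values of $h$ determine the bias, and the corrections $w_N$ determine the variance. Proofs are in Appendix B.

**Lemma 4.1 (Bias and variance).** We have
$$\mathbb E\,\hat{\mathcal E}^2_h=\mathcal E^2-\frac1m\sum_jh(\lambda_j)e_j^2,\qquad \mathbb E\,\tilde{\mathcal E}^2_h=\mathcal E^2+\frac1m\sum_jh(\lambda_j)\Big(y_j(1-y_j)-\frac18\Big).$$
Both estimators have variance at most
$$\frac{8B+2\sum_j\mathbb E[w_{N_j}^2]}{m^2}+\frac{16\,\mathcal E^2}{m}.$$

The choice $h(\lambda)=\lambda e^{-\lambda}$ gives the debiased estimator of [1, 2, 3], with its undefined singleton terms dropped. For equal masses its mean is $(1-e^{-m/B})\mathcal E^2$, so it misses most of the error when $m\ll B$.

If $B\epsilon^4\le1$, however, then $m=C\sqrt B/\epsilon^2$ is at least $CB$. The lemma then shows that the debiased estimator succeeds on $\mathcal F_2$ for large $C$. To cover all $B$, we multiply this $h$ by a Chebyshev polynomial.

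**Theorem 4.2 (Well-balanced upper bound).** Fix $\alpha>1$, an integer $d\ge1$ and $r_d(\alpha)<r<1$. There is $C$ such that for all $B$ and all $\epsilon\le1$,
$$n^*(\mathcal W_\alpha)\le C\left(\frac{\sqrt B}{\epsilon^2}+\Big(\frac{B^d}{\epsilon^4}\Big)^{\frac1{d+1}}\right).$$

Theorems 3.1 and 4.2 match up to constants whenever $r_d(\alpha)<r<r_{d-1}(\alpha)$. This covers every accuracy except the thresholds themselves.

## 5 Verifying calibration without balanced bins

A footnote to Theorem 5.3 of [1] says that the upper bound on the masses is not needed, and their Theorem 5.4 also omits it. Omitting it raises the sample complexity to nearly linear.

**Theorem 5.1 (Floor only).** For each $r\in(0,1)$ there is $c_r>0$ with the following property. Let $B$, $\epsilon$ and $\alpha\ge2$ vary so that $\alpha\epsilon^2\le c_r$ and $\Gamma:=\alpha^2\epsilon^4B\to\infty$. Then
$$n^*(\mathcal F_\alpha)=(1+o(1))\,\frac{\operatorname{arcosh}^2(1/r)}{4}\cdot\frac{\alpha B}{\ln\Gamma}.$$

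At $\alpha=2$ and $r=\frac12$, the coefficient of $B/\ln\Gamma$ is $\frac12\ln^2(2+\sqrt3)=0.867\ldots$.

With no assumption on the masses, we determine the best additive error.

**Theorem 5.2 (Arbitrary bins).** The following hold as $B\to\infty$, for every choice of outputs.

(a) For every $n\ge\sqrt B$ there is an estimator such that, for every $P$, with probability at least $0.9$,
$$|\hat{\mathcal E}^2-\mathcal E^2|\le\Big(\frac\pi{32}+o(1)\Big)\frac B{n\ln B}+\frac{20\,\mathcal E}{\sqrt n}.$$

(b) Fix $c<\pi/32$. For all large $B$, every $n\ge B$ and every estimator, there is $P$ with $\mathcal E^2\le B/n$ under which
$$\mathbb P\Big(|\hat{\mathcal E}^2-\mathcal E^2|>\frac{cB}{n\ln B}\Big)>\frac13 .$$

When $\mathcal E^2\le B/n$, the last term in (a) is at most $20\sqrt B/n$, which is negligible. So $\pi/32$ is the exact constant on this class. For comparison, the bias of the plugin estimator can approach $B/(4n)$.

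**Corollary 5.3 (Balance is essential).** Fix $r\in(0,1)$. For large $B$, uniformly over $\epsilon^2\le c_r/2$, we have $n^*(\mathcal A)=\Theta\big(B/(\epsilon^2\ln B)\big)$.

We prove these results in Appendix C and sketch the argument here. We build $h$ from $\cos\sqrt{\omega^2\lambda-b}$, for a suitable constant $b$. Raising the frequency $\omega$ lowers the bias, but it makes the corrections as large as about $e^{\omega^2/8}$. Averaging over $B$ bins absorbs corrections up to about $\sqrt B$, so for arbitrary bins we can afford $\omega^2\approx4\ln B$. We obtain $|h|\le\pi/\omega^2$ on $[0,\infty)$, and the centering contributes $|y_j(1-y_j)-\frac18|\le\frac18$. The resulting bias is $\pi B/(32n\ln B)$.

For the lower bound we place the rates at the extrema of the same cosine. A contour integral shows that each bin then contributes about $e^{-\omega^2/4}$ to the squared Hellinger distance between the two priors. They become indistinguishable at the same threshold, $\omega^2\approx4\ln B$.

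## 6 Related work

**Calibration.** The debiased estimator is due to Bröcker [2] and Ferro and Fricker [3]. Lee et al. [5] prove that a debiased statistic is minimax optimal for testing calibration under Hölder smoothness. Kipnis [6] applies sharp constants from uniformity testing to binned calibration tests. Okoroafor [7] proves square-root lower bounds for estimating multicalibration error. The $\sqrt B/\epsilon^2$ term of Theorem 3.1 follows from the standard random-sign argument [5, 7, 8], and we do not claim it as new. Our other lower bounds come from the bin masses being unknown.

**Explained variance.** The closest precedent for Theorems 3.1 and 4.2 is the work of Kong and Valiant [9]. They estimate explained variance in linear regression with unknown covariance, using a polynomial approximation to the inverse. They obtain sample sizes $(\text{dimension})^{1-1/k}$, with lower bounds for Gaussian designs that match in accuracy up to constants. Our upper bound follows the same principle. Their design model does not cover bin indicators, and they do not determine the accuracies at which the exponent changes.

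**Large alphabets.** Savings of a factor $\ln B$ are known for support size and entropy [10, 11] and for divergences, including the Hellinger distance [12]. Zeng et al. [13] prove a related lower bound for treatment effects. When all outputs are near $\frac12$, measuring calibration resembles comparing two unknown distributions. Lower bounds for that problem [14, 15] therefore already suggest that heavy bins cause trouble, though they are not stated for well-balanced masses. These works give rates up to constants. Theorems 5.1 and 5.2 give both the rates and the constants for calibration.

**Techniques.** Count-dependent weights built from Chebyshev polynomials come from Wu and Yang [11]. Moment-matched priors go back to [16, 17], and Cai and Low [17] used them to find a sharp constant in a Gaussian model. Polyanskiy and Wu [18] apply complex analysis to related minimax problems. The function $\cos\sqrt{z^2-a^2}$ is a classical limit of Chebyshev polynomials [19].

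## 7 Conclusion

We obtained three results. (1) For well-balanced bins, the optimal exponent of $B$ is a step function of the accuracy, which corrects the bound stated in [1]. (2) With only a floor on the masses, the sample complexity is nearly linear, with an explicit constant. (3) For arbitrary bins, the minimax error has leading constant $\pi/32$. Some questions remain.

1. **Moderate $B$.** Our constants are asymptotic, and we ran no experiments. How many bins are needed before the corrections help in practice?
2. **Many classes.** What replaces $\pi/32$ when each bin carries a probability vector?
3. **Unlabeled data.** How do the constants change when unlabeled points give extra information about the masses?

## A Proofs for Section 3

### A.1 A pair of priors

All our lower bounds use the following construction. Let $\mu$ be a probability measure on $(0,\infty)$, let $\sigma$ be a signed measure with $|\sigma|\le\mu$, and let $\theta\in(0,1]$.

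Under the prior $\Pi_\pm$, each of $B'\le B$ *random bins* is generated independently:

1. Draw its rate $\lambda_j$ from $\mu$.
2. Declare it *active* with probability $\frac12\big(1\pm\frac{d\sigma}{d\mu}(\lambda_j)\big)$.
3. Let $\xi_j$ be a uniform random sign if the bin is active, and $0$ otherwise. Set $y_j=(1+\theta\xi_j)/2$.

The remaining *filler bins* have $y_j=s_j$, $\xi_j=0$ and fixed rates, the same under both priors. With $\Lambda=\sum_j\lambda_j$, the masses are $p_j=\lambda_j/\Lambda$, and we observe a Poisson sample of mean $\Lambda$. For a random bin,
$$\mathbb E_\pm[\lambda_j\xi_j^2]=\frac12\Big(\int\lambda\,d\mu\pm\int\lambda\,d\sigma\Big).\tag{1}$$

Write $\mathrm{poi}_N(\lambda)=e^{-\lambda}\lambda^N/N!$ and $\sigma[N]=\int\mathrm{poi}_N\,d\sigma$, and likewise for other measures. Define
$$\Delta(\sigma,\mu)=\sum_{N\ge2}N^2\,\frac{\sigma[N]^2}{\mu[N]}.$$

**Lemma A.1 (Indistinguishability).** The laws of the sample under $\Pi_+$ and $\Pi_-$ satisfy $\mathrm{TV}^2\le B\theta^4\Delta(\sigma,\mu)$.

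*Proof.* Let $A_N$ and $I_N$ be the laws of $N$ labels from an active and an inactive bin. They coincide for $N\le1$, and
$$1+\chi^2(A_N\|I_N)=\tfrac12\big[(1+\theta^2)^N+(1-\theta^2)^N\big]\le\cosh(N\theta^2).$$
Since $\cosh x-1\le x^2$ for $0\le x\le\sqrt2$, summing over label strings gives
$$\sum\frac{(A_N-I_N)^2}{A_N+I_N}\le\min\{2,\cosh(N\theta^2)-1\}\le N^2\theta^4 .$$

Let $L_\pm$ be the law of the count and labels of one random bin. At count $N$,
$$L_+-L_-=\sigma[N](A_N-I_N),\qquad L_++L_-=\mu[N](A_N+I_N).$$
Therefore
$$\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le\sum\frac{(L_+-L_-)^2}{L_++L_-}\le\theta^4\Delta(\sigma,\mu).$$
The left side is the squared Hellinger distance, which is subadditive over independent bins and is at least $\mathrm{TV}^2$. ∎

**Shifting the labels.** For relative error we take outputs in $[\frac14,\frac34]$. We replace each label in a random bin $j$, with probability $\frac12$, by a fresh $\mathrm{Bernoulli}(2s_j-\frac12)$ draw. This cannot increase total variation. It gives the *shifted* priors, under which $y_j=s_j+\theta\xi_j/4$ and
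$$\mathcal E^2=\frac{\theta^2}{16\Lambda}\sum_j\lambda_j\xi_j^2 .\tag{2}$$

Call an estimate *acceptable* for a value of $\mathcal E^2$ if it meets the accuracy requirement under discussion. The next lemma is Le Cam's method.

**Lemma A.2.** Suppose two priors give sample laws with $\mathrm{TV}\le0.1$. Suppose that under prior $\pm$, with probability at least $0.98$, we have $P\in\mathcal C$, $\mathcal E^2\in J_\pm$ and at least $n$ sample points. If no estimate is acceptable both for a value in $J_+$ and for a value in $J_-$, then no $n$-sample estimator is acceptable with probability $\frac23$ throughout $\mathcal C$.

*Proof.* Order the sample at random and run such an estimator on the first $n$ points. Consider the event that its output is acceptable for some value in $J_+$. This event has probability at least $\frac23-0.02$ under one prior and at most $\frac13+0.02$ under the other, contradicting $\mathrm{TV}\le0.1$. ∎

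For relative error $r$, the condition on $J_\pm$ holds if $\inf J_+/\sup J_->\frac{1+r}{1-r}$.

### A.2 Proof of Theorem 3.1

Constants may depend on $\alpha$, $d$ and $r$. Throughout, $\lambda_0=m/B$.

**The first term.** Take $m=100n$, $B'=B$ and $\sigma=\mu=\delta_{\lambda_0}$. All masses equal $1/B$. Under the shifted $\Pi_+$ we have $\mathcal E=\theta/4$, while $\Pi_-$ does not depend on $\theta$. Since $N^2\le2N(N-1)$ for $N\ge2$, we have $\Delta\le2\lambda_0^2$.

Compare $\Pi_+$ at $\theta=4\epsilon$ with $\Pi_+$ at $\theta=8\epsilon\sqrt{(1+r)/(1-r)}$. By Lemma A.1 and the triangle inequality through $\Pi_-$, their distance is $O(n\epsilon^2/\sqrt B)$. The sample has at least $n$ points with probability above $0.98$. Lemma A.2 gives $n^*\ge c\sqrt B/\epsilon^2$.

This proves the theorem if $d=1$ or $B\epsilon^4\le1$, because the first term then dominates. Assume from now on that $d\ge2$ and $B\epsilon^4>1$. Taking $\epsilon_0$ small makes $B$ as large as we need.

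**The measures.** By continuity, choose $\beta\in(1,\alpha)$ with $r':=r_{d-1}(\beta)>r$. Let $1/\beta=x_0<\dots<x_{d-1}=\beta$ be the extremal points of $Q_{d-1,\beta}$, so that $Q_{d-1,\beta}(x_i)=(-1)^ir'$.

The Lagrange weights $\rho_i=\prod_{l\ne i}x_l/(x_l-x_i)$ have sign $(-1)^i$. They satisfy $\sum_i\rho_iR(x_i)=R(0)$ for every polynomial $R$ of degree less than $d$. Taking $R=1$ and $R=Q_{d-1,\beta}$ gives $\sum\rho_i=1$ and $\sum|\rho_i|=1/r'$. Set
$$\sigma=\frac1Z\sum_i\frac{\rho_i}{x_i}\,\delta_{\lambda_0x_i},\qquad\mu=|\sigma|,\qquad Z=\sum_i\frac{|\rho_i|}{x_i}.$$
Then
$$\int\lambda\,d\sigma=\frac{\lambda_0}Z,\qquad\int\lambda\,d\mu=\frac{\lambda_0}{Zr'},\qquad\int\lambda^l\,d\sigma=0\quad(2\le l\le d).\tag{3}$$

**Bounding $\Delta$.** Suppose $\lambda_0\le1$. For $2\le N\le d$, the degree-$d$ Taylor polynomial of $\mathrm{poi}_N$ contains only the powers $N,\dots,d$. By (3), $|\sigma[N]|=O(\lambda_0^{d+1})$, while $\mu[N]=\Omega(\lambda_0^N)$. For $N>d$ we have $\sigma[N]^2/\mu[N]\le\mu[N]\le(\beta\lambda_0)^N/N!$. Summing gives $\Delta=O(\lambda_0^{d+1})$.

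**Separation.** Use $B'=\lfloor\tau B\rfloor$ random bins, and give the fillers the common rate that makes $\mathbb E\Lambda=m$. This rate is $(1+O(\tau))\lambda_0$. So for a small constant $\tau$, all rates lie in $[\lambda_0/\beta,\beta\lambda_0]$.

By Chebyshev's inequality and (1)–(3), with probability $1-o(1)$ as $B\to\infty$,
$$\Lambda=(1+o(1))m,\qquad\mathcal E^2=(1+o(1))\frac{\tau\theta^2}{32Zr'}(1\pm r').$$
Since $\beta<\alpha$, the first relation gives $P\in\mathcal W_\alpha$. Take $\theta=C\epsilon$, with $C$ large enough that both values of $\mathcal E^2$ exceed $\epsilon^2$. Their ratio exceeds $\frac{1+r}{1-r}$ because $r'>r$.

**Conclusion.** Take $m=c(B^d/\epsilon^4)^{1/(d+1)}$ with $c\le1$, so that $\lambda_0\le1$. Lemma A.1 gives
$$\mathrm{TV}^2=O(B\epsilon^4\lambda_0^{d+1})=O(c^{d+1}).$$
For small $c$ and large $B$, Lemma A.2 rules out $n\le m/2$. ∎

## B Proofs for Section 4

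### B.1 Proof of Lemma 4.1

Fix a bin and drop its index. Given $N\ge2$, the statistic $\hat D$ is the average of $(Y_i-s)(Y_{i'}-s)$ over pairs $i\ne i'$, so its mean is $e^2$. The mean of $\hat V$ is $v=y(1-y)$.

**Bias.** Since $N-w_N=0$ for $N\le1$, the bin contributes $(\lambda-h(\lambda))e^2$ to $m\,\mathbb E\hat{\mathcal E}_h^2$.

Its contribution to $m\tilde{\mathcal E}_h^2$ has conditional mean $Ne^2+w_N(v-\frac18)$ for $N\ge2$. The same formula holds for $N=0$. It also holds for $N=1$, because $\mathbb E(s-Y)^2=e^2+v$ and $w_1=1$. Averaging over $N$ and summing over bins gives both means.

**Variance.** In either estimator the bin contributes $(U+R)/m$, where $U=N\hat D\,\mathbf 1\{N\ge2\}$ and $|R|\le|w_N|$. This uses $|\hat D|\le1$ and $0\le\hat V\le\frac12$ for $N\ge2$, and $0\le\hat D\le1$ for $N=1$.

The variance formula for a U-statistic gives, for $N\ge2$,
$$\operatorname{Var}(U\mid N)\le N^2\,\frac{4(N-2)e^2+2}{N(N-1)}\le4Ne^2+4 .$$
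Also $\mathbb E[U\mid N]=e^2(N-\mathbf 1\{N=1\})$, which has variance at most $4\lambda e^4$. Hence $\operatorname{Var}U\le4+8\lambda e^2$. Now sum $\operatorname{Var}(U+R)\le2\operatorname{Var}U+2\mathbb E[w_N^2]$ over the independent bins. ∎

### B.2 Proof of Theorem 4.2

Let $\lambda_0=m/B$ and $h(\lambda)=\lambda e^{-\lambda}Q_{d,\alpha}(\lambda/\lambda_0)$. On $\mathcal W_\alpha$ we have $|h(\lambda_j)|\le r_d(\alpha)\lambda_j$, so the bias of $\hat{\mathcal E}_h^2$ is at most $r_d(\alpha)\mathcal E^2$ in absolute value.

The corrections vanish for $N>d+1$, and $|w_N|=O(\lambda_0^{1-N})$ for $1\le N\le d+1$. Since $\mathbb P(N_j=N)\le\min\{1,(\alpha\lambda_0)^N\}$, we get $\mathbb E[w_{N_j}^2]=O(1+\lambda_0^{1-d})$. By Lemma 4.1,
$$\operatorname{Var}\hat{\mathcal E}_h^2=O\Big(\frac B{m^2}+\frac{B^d}{m^{d+1}}+\frac{\mathcal E^2}m\Big).$$

Let $m$ be a large constant times the expression in the theorem. For $\mathcal E\ge\epsilon$, the variance is then at most $(r-r_d(\alpha))^2\mathcal E^4/10$. Chebyshev's inequality finishes the proof, with $n=\lceil2m\rceil$ points used to simulate the Poisson sample. ∎

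## C Proofs for Section 5

We fix $\eta\in(0,\frac14)$ and let it tend to zero at the end of each proof. Implied constants may depend on $\eta$, $r$, $a$ and $b$.

### C.1 Corrections for a damped cosine

For real $b$ and $\omega\ge1$, define
$$G_b(\lambda)=e^{-\eta\lambda}\cos\sqrt{\omega^2\lambda-b}.$$
This function is entire because the cosine is even.

**Lemma C.1.** Write $e^\lambda G_b(\lambda)=\sum_N\gamma_N\lambda^N/N!$. Then, uniformly in $N$,
$$(N+1)|\gamma_N|=O\big(e^{\omega^2/(8(1-\eta))}\big).$$

*Proof.* For complex $\lambda$, let $\zeta^2=\omega^2\lambda-b$ and $q=|\operatorname{Im}\zeta|$. Then
$$2q^2=|\zeta^2|-\operatorname{Re}\zeta^2\le\omega^2(|\lambda|-\operatorname{Re}\lambda)+2|b|.$$
By the AM–GM inequality,
$$q\le\frac{\omega^2}{8(1-\eta)}+\frac{2(1-\eta)q^2}{\omega^2}.$$
Since $|\cos\zeta|\le e^q$, these give
$$|e^\lambda G_b(\lambda)|\le\exp\Big(\frac{\omega^2}{8(1-\eta)}+(1-\eta)|\lambda|+2|b|\Big).$$

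Setting $\lambda=0$ handles $N=0$. For $N\ge1$, apply Cauchy's estimate on $|\lambda|=N/(1-\eta)$ and use $N!\le e\sqrt N(N/e)^N$. We obtain
$$|\gamma_N|=O\big(\sqrt N(1-\eta)^Ne^{\omega^2/(8(1-\eta))}\big).$$
The lemma follows because $(N+1)\sqrt N(1-\eta)^N$ is bounded. ∎

### C.2 Priors at the extrema of the cosine

**Lemma C.2.** As $\omega\to\infty$, there are pairs $(\sigma,\mu)$ as in Section A.1 with
$$\Delta(\sigma,\mu)=O\big(e^{-\omega^2/(4(1+\eta))}\big),\qquad\int\lambda^2d\mu=O(1),$$
of each of the following two kinds.

(i) Given $a>0$, put $\ell=a^2/\omega^2$. Then $\mu$ is supported on $[\ell,\infty)$, and for a constant $\kappa\in[1,1+a]$,
$$\int\lambda\,d\mu\sim\kappa\ell,\qquad\int\lambda\,d\sigma\sim\frac{\kappa\ell}{\cosh a}.$$

(ii) $\int\lambda\,d\mu=O(1/\omega)$ and $\int\lambda\,d\sigma\sim\pi/\omega^2$.

*Proof.* Take $(b,k)=(a^2,0)$ for (i) and $(b,k)=(-\pi^2/4,1)$ for (ii). Put
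$$\lambda(\zeta)=\frac{b+\zeta^2}{\omega^2},\qquad g(\zeta)=\frac{\zeta^{2k}}{(b+\zeta^2)^2},\qquad u_t=\lambda(\pi t),$$
$$\sigma_0=\sum_{t\in\mathbb Z}(-1)^{t+k}g(\pi t)\,e^{-\eta u_t}\,\delta_{u_t}.$$
In case (ii) the term $t=0$ vanishes, so in both cases $\sigma_0$ is supported on $(0,\infty)$. The terms $t$ and $-t$ are equal and do not cancel.

**The contour integral.** For $N\ge2$, consider
$$\Phi(\zeta)=g(\zeta)\,e^{-\eta\lambda(\zeta)}\,\mathrm{poi}_N(\lambda(\zeta)).$$
The factor $\lambda(\zeta)^N$ cancels the poles of $g$, so $\Phi$ is entire. It has Gaussian decay in every horizontal strip. The residues of $\Phi(\zeta)/\sin\zeta$ sum to $(-1)^k\sigma_0[N]$.

Let $H=\omega^2/(4(1+\eta))$. Integrate over the rectangle with sides $\operatorname{Im}\zeta=\pm H$ and $\operatorname{Re}\zeta=\pm\pi(M+\frac12)$, and let the integer $M$ tend to infinity. We have $|\sin\zeta|\ge1$ on the vertical sides and $|\sin\zeta|\ge\sinh H$ on the horizontal sides. By conjugate symmetry,
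$$|\sigma_0[N]|\le\frac1{\pi\sinh H}\int_{\mathbb R}|\Phi(x+iH)|\,dx .\tag{4}$$

On the line $\zeta=x+iH$, writing $\lambda=\lambda(\zeta)$, we have
$$|\Phi|=e^{(1+\eta)(|\lambda|-\operatorname{Re}\lambda)}\,|g|\,e^{-\eta|\lambda|}\,\mathrm{poi}_N(|\lambda|),\qquad|\lambda|-\operatorname{Re}\lambda\le\frac{2H^2+2|b|}{\omega^2}.$$
Let $\nu$ be the image of the positive measure $|g|\,e^{-\eta|\lambda|}dx$ under $x\mapsto|\lambda(x+iH)|$. It does not depend on $N$. Our choice of $H$ gives
$$\frac{2(1+\eta)H^2}{\omega^2}-H=-\frac{\omega^2}{8(1+\eta)},$$
so (4) yields, uniformly in $N\ge2$,
$$|\sigma_0[N]|=O\big(e^{-\omega^2/(8(1+\eta))}\big)\,\nu[N].\tag{5}$$

For large $\omega$ we have $|b+\zeta^2|\ge|\zeta|^2/2$ on the line. Hence $|g|\le4/|\zeta|^2$ and $|\lambda|\ge\omega^2/128$ there. It follows that $\int(1+\lambda^2)\,d\nu$ is exponentially small in $\omega^2$.

**The measures.** Set $\sigma=\sigma_0/Z$ and $\mu=(|\sigma_0|+\nu)/Z$, where $Z$ makes $\mu$ a probability measure. By dominated convergence, $Z\to\sum_tg(\pi t)\in(0,\infty)$.

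The bound on $\Delta$ follows from (5), from $\mu[N]\ge\nu[N]/Z$, and from $\sum_NN^2\nu[N]=\int(\lambda+\lambda^2)\,d\nu=O(1)$. The second moment of $\mu$ is bounded because $\lambda^2e^{-\eta\lambda}$ is bounded on $(0,\infty)$.

**Case (i).** The support condition holds for large $\omega$. Dominated convergence and the classical partial fraction expansions give
$$\omega^2\!\int\lambda\,d|\sigma_0|\to\sum_t\frac1{a^2+\pi^2t^2}=\frac{\coth a}a,\qquad\omega^2\!\int\lambda\,d\sigma_0\to\sum_t\frac{(-1)^t}{a^2+\pi^2t^2}=\frac1{a\sinh a}.$$
This proves both asymptotics, with $\kappa=\coth a/(a^3\lim Z)$. The support condition gives $\kappa\ge1$. Since $\lim Z\ge a^{-4}$, we have $\kappa\le a\coth a\le1+a$.

**Case (ii).** Here
$$Z\to\frac1{4\pi^2}\sum_{t\in\mathbb Z}\Big(\frac1{t-1/2}+\frac1{t+1/2}\Big)^2=\frac12,$$
because each of the two sums of squares equals $\pi^2$ and the cross terms telescope to zero. Next,
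$$\omega^2\!\int\lambda\,d\sigma_0=\sum_{t\ne0}(-1)^{t+1}\Big(1+\frac1{4t^2-1}\Big)e^{-\eta u_t}.\tag{6}$$
Poisson summation gives $\sum_{t\in\mathbb Z}(-1)^te^{-xt^2}\to0$ as $x\downarrow0$. Hence $\sum_{t\ne0}(-1)^{t+1}e^{-\eta u_t}\to1$. Leibniz's series gives $\sum_{t\ne0}(-1)^{t+1}/(4t^2-1)=\pi/2-1$. So (6) tends to $\pi/2$, and $\int\lambda\,d\sigma\sim\pi/\omega^2$.

Without its signs, the sum in (6) is $O(\omega)$. This gives $\int\lambda\,d\mu=O(1/\omega)$. ∎

### C.3 Proof of Theorem 5.1

Let $a_r=\operatorname{arcosh}(1/r)$. We will have $c_r\le1$, so $\Gamma\le B$ and $B\to\infty$.

**Upper bound.** Take
$$a=(1+\eta)a_r,\qquad\omega^2=4(1-2\eta)\ln\Gamma,\qquad m=\frac{\alpha Ba^2}{\omega^2},\qquad h(\lambda)=\frac{\lambda\,G_{a^2}(\lambda)}{\cosh a}.$$
Since $G_{a^2}(0)=\cosh a$, we have $h'(0)=1$.

On $\mathcal F_\alpha$ every rate satisfies $\omega^2\lambda_j\ge a^2$. The cosine then has a real argument, so $|h(\lambda_j)|\le\lambda_j/\cosh a$. The relative bias of $\hat{\mathcal E}^2_h$ is therefore at most $1/\cosh a$, a constant smaller than $r$.

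The corrections are $w_N=N\gamma_{N-1}/\cosh a$. Since $\frac{1-2\eta}{1-\eta}\le1-\eta$, Lemma C.1 gives $w_N^2=O(\Gamma^{1-\eta})$. Also
$$\frac B{m^2\epsilon^4}=\frac{\omega^4}{a^4\Gamma},$$
which in particular shows that $m\epsilon^2\to\infty$. For $\mathcal E\ge\epsilon$, Lemma 4.1 gives
$$\frac{\operatorname{Var}\hat{\mathcal E}_h^2}{\mathcal E^4}=O\big(\Gamma^{-\eta}\ln^2\Gamma\big)+\frac{16}{m\epsilon^2}\to0 .$$
Thus $n^*\le(1+o(1))m$.

**Lower bound.** Take the shifted priors from Lemma C.2(i), with
$$a=(1-\eta)a_r,\qquad\omega^2=4(1+2\eta)\ln\Gamma,\qquad m=(1-\eta)\alpha B\ell .$$
Use $B'=\lfloor\tau B\rfloor$ random bins, where $\tau=1/(4+4a_r)$. Their expected total rate is at most $(\frac14+o(1))B\ell$, while $m\ge\frac32B\ell$. So the common filler rate that makes $\mathbb E\Lambda=m$ is at least $\ell$.

Both $\Lambda$ and $\sum_j\lambda_j\xi_j^2$ have standard deviation $O(\sqrt B)$. This is $o(B\ell)$, since $\ell=\Omega(1/\ln B)$. With probability $1-o(1)$ we therefore have $\Lambda=(1+o(1))m$, and hence $p_j\ge\ell/\Lambda\ge1/(\alpha B)$ for all $j$. By (1) and (2), with probability $1-o(1)$,
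$$\mathcal E^2=(1+o(1))\,\frac{\tau\kappa\,\theta^2}{32(1-\eta)\alpha}\Big(1\pm\frac1{\cosh a}\Big).$$

Set
$$c_r=\frac\tau{64}\Big(1-\frac1{\cosh(3a_r/4)}\Big),\qquad\theta^2=\frac{\alpha\epsilon^2}{c_r}\le1 .$$
Both values of $\mathcal E^2$ then exceed $\epsilon^2$. Their ratio exceeds $\frac{1+r}{1-r}$ because $1/\cosh a>r$. By Lemmas A.1 and C.2,
$$\mathrm{TV}^2=O\big(\Gamma\cdot\Gamma^{-(1+2\eta)/(1+\eta)}\big)\to0 .$$
Lemma A.2 gives $n^*\ge(1-\eta)m$ for large $\Gamma$. Letting $\eta\to0$ in both bounds proves the theorem. ∎

### C.4 Proof of Theorem 5.2

**Part (a).** Take
$$m=\frac n{1+\eta},\qquad\omega^2=4(1-2\eta)\ln B,\qquad h(\lambda)=-\frac\pi{\omega^2}\,e^{-\eta\lambda}\cos\sqrt{\omega^2\lambda+\pi^2/4}.$$
Then $h(0)=0$, $h'(0)=1$, and $|h|\le\pi/\omega^2$ on $[0,\infty)$. Since $|y_j(1-y_j)-\frac18|\le\frac18$, Lemma 4.1 bounds the absolute bias of the centered estimator $\tilde{\mathcal E}_h^2$ by
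$$\frac{\pi B}{8m\omega^2}=\frac{1+\eta}{1-2\eta}\cdot\frac{\pi B}{32\,n\ln B}.$$

Lemma C.1 gives $w_N^2=O(B^{1-\eta})$, so the standard deviation is at most $O(B^{1-\eta/2}/n)+4\mathcal E/\sqrt m$. The estimator is within four standard deviations of its mean with probability at least $\frac{15}{16}$, and $16/\sqrt m\le20/\sqrt n$. Simulating the Poisson sample fails with probability $o(1)$. Letting $\eta\to0$ slowly enough with $B$ proves (a).

**Part (b).** Use the unshifted priors from Lemma C.2(ii), with $\theta=1$, $B'=B-1$ and $\omega^2=4(1+2\eta)\ln B$. Give the one filler bin rate $(1+\eta)n$. The sample has at least $n$ points with probability $1-o(1)$, and
$$\mathrm{TV}^2=O\big(B\cdot B^{-(1+2\eta)/(1+\eta)}\big)\to0 .$$

For a random bin, $e_j=\frac12-s_j+\frac12\xi_j$, and $\xi_j$ has mean zero given $\lambda_j$. By (1),
$$\mathbb E_\pm[\lambda_je_j^2]=\Big(\big(\tfrac12-s_j\big)^2+\tfrac18\Big)\int\lambda\,d\mu\ \pm\ \frac18\int\lambda\,d\sigma .$$
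Hence $\Lambda\mathcal E^2=\sum_j\lambda_je_j^2$ has mean
$$S\pm(1+o(1))\frac{\pi B}{8\omega^2},$$
where $S=O(B/\omega)$ is the same under both priors.

Both this sum and $\Lambda$ have standard deviation $O(\sqrt B)$. Since $n\ge B$, we have $\mathbb E\Lambda=(1+\eta+o(1))n$. So with probability $1-o(1)$, the ratio $\mathcal E^2$ is within $B^{2/3}/n$ of the ratio of the means. This gives
$$\mathcal E^2=\frac S{\mathbb E\Lambda}\pm\frac{1+o(1)}{(1+\eta)(1+2\eta)}\cdot\frac{\pi B}{32\,n\ln B}.$$

Both values are $o(B/n)$. For small $\eta$ they differ by more than $2cB/(n\ln B)$. Lemma A.2, applied to the class $\{P:\mathcal E^2\le B/n\}$, proves (b). ∎

### C.5 Proof of Corollary 5.3

For the lower bound, apply Theorem 5.1 with $\alpha=c_r/\epsilon^2\ge2$. Then $\Gamma=c_r^2B$, and
$$n^*(\mathcal A)\ge n^*(\mathcal F_\alpha)=\Omega\big(B/(\epsilon^2\ln B)\big).$$

For the upper bound, apply Theorem 5.2(a) with $n=\lceil B/(r\epsilon^2\ln B)\rceil$. When $\mathcal E\ge\epsilon$, the first error term is at most $(\frac\pi{32}+o(1))\,r\mathcal E^2$ and the second is $o(\mathcal E^2)$. ∎
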